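# An Algorithm for Exact Generation of Correlated Poisson and Other Random Vectors in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present "round-and-dilate" (RAD), an algorithm that generates $d$-dimensional Poisson vectors with exactly the specified means and correlations, for every target in the interior of the feasible region. We count real arithmetic operations and evaluations of the marginal distribution functions and their inverses. If the target is $(1-\epsilon)R+\epsilon I$ with $R$ feasible, preprocessing takes at most $(C/\epsilon)^{d+9}$ operations, where $C$ is an absolute constant that does not depend on the means. Each vector then takes $O(d)$ operations. In two dimensions, a second algorithm needs no preprocessing, attains every feasible correlation including the endpoints, and has uniformly bounded expected cost. Both results hold for all discrete log-concave marginals. The first extends to arbitrary marginals with finite positive variances, given a bound on their tails, which then enters the cost.

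*Key words:* simulation; random vector generation; Poisson distribution; correlation; convex order

## 1. Introduction

Given distribution functions $F_1,\dots,F_d$ and a correlation matrix, we wish to generate a random vector having these marginals and correlations. The matrix is *feasible* if such a vector exists. For two Poisson marginals, Shin and Pasupathy (2010, Proposition 6) proved that their algorithm TREx covers all feasible correlations. They asked how it should be extended to higher dimensions, noting that a pairwise extension might lose coverage. They also raised the case of negative binomial marginals.

This paper gives an exact method for every dimension that covers the interior of the feasible region. We assess it by their four criteria: exactness, coverage, preprocessing cost, and generation cost.

Costs refer to exact real arithmetic, as in Devroye (1986). An *operation* is an arithmetic step, comparison, floor, exponential, logarithm, or uniform variate, or one evaluation of a tail probability, quantile, or partial mean of a marginal. For a Poisson cdf $F_\lambda$, the last three need only a bounded number of evaluations of $F_\lambda$ and $F_\lambda^{-1}$, because $\mathrm E[X;X\le n]=\lambda F_\lambda(n-1)$. We make no claim about bit complexity.

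### 1.1. Earlier Solutions

**1.1.1. Shocks and Mixtures.** TREx and its pairwise extension are finite sums
$$X_i=\sum_s F^{-1}_{\lambda_{si}}(U_{si}),\qquad U_{si}=U_s\ \text{ or }\ U_{si}=1-U_s,\tag{1}$$
where the $U_s$ are independent uniforms. The comonotonic shock models of Genest et al. (2018) and Schulz et al. (2021) also have this form. Huber and Marić (2015) and Chiu et al. (2017) use mixtures of such vectors with a single shock. These methods have two limitations.

D.1. Already for $d=3$, they can miss an open subset of the feasible region (Proposition 4).

D.2. Even for $d=2$, calibration to a target correlation evaluates sums whose length grows with the means. TREx also stops its root search at a tolerance. Huber and Marić (2014) compute the minimum correlation of two geometric variables exactly, again at a cost that grows with the means.

**1.1.2. NORTA and Chessboard Distributions.** NORTA (Cario and Nelson 1997) transforms a normal vector, and it fails on some feasible matrices (Ghosh and Henderson 2002). Complete coverage is known for special marginals. For example, uniform marginals admit every correlation matrix exactly when $d\le9$ (Devroye and Letac 2015, Wang and Zhang 2026).

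The closest work is the chessboard method of Ghosh and Henderson (2002). It divides the unit cube into $n^d$ equal cells and assigns their masses by linear programming. The idea that a linear program can match almost every feasible matrix, under conditions on the marginals, is theirs.

The required $n$ cannot be bounded uniformly in the marginals, however. A bivariate chessboard density is at most $n$, so two Poisson variables of mean $\lambda$ have correlation at most $(n-1)\lambda$, although correlation 1 is feasible. We know of no earlier exact method covering the interior with a cost bound that is uniform in the Poisson means.

### 1.2. Contributions

1. For Poisson marginals, RAD exactly attains $(1-\epsilon)R+\epsilon I$ for every feasible $R$. Preprocessing takes $(C/\epsilon)^{d+9}$ operations and polynomial memory, whatever the means. Generation takes $O(d)$ operations (Proposition 6).

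2. For $d=2$, every feasible correlation is attained exactly, without preprocessing, in a uniformly bounded expected number of operations (Proposition 12).

3. Both results hold for all discrete log-concave marginals, including the binomial and the negative binomial with shape at least 1. The first extends to all marginals with finite positive variances, at cost $\Lambda^4(C/\epsilon)^{d+8}$, where $\Lambda$ is a supplied tail parameter. This includes every negative binomial law.

The main new step is a rounding of any vector with the given marginals onto an explicit set of single-exponential size. The rounding changes the covariances very little and keeps the marginals under control in convex order.

### 1.3. Organization

Section 2 studies the feasible region. Section 3 describes RAD and states the main result. Section 4 develops the preprocessing step and completes the proof. Section 5 treats two dimensions, and §6 concludes.

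## 2. Structure of the Feasible Region

Throughout, $d\ge2$, $D=d(d-1)/2$, and $X_i\sim F_i$ has mean $\mu_i$ and finite positive variance. We put $F^{-1}(u)=\inf\{x:F(x)\ge u\}$.

**Definition 1.** The *feasible region* $K\subset\mathbb R^D$ is the set of vectors $(\mathrm{Cov}(X_i,X_j))_{i<j}$ over all joint laws with marginals $F_1,\dots,F_d$.

The set $K$ is convex by mixing, and compact by tightness and uniform integrability. Its $ij$ coordinate ranges over an interval $I_{ij}=[-c^-_{ij},c^+_{ij}]$. The endpoints are attained by antithetic and common uniforms, respectively (Whitt 1976). Making the other variables independent shows that $K$ contains the copy of $I_{ij}$ on the $ij$ axis. Put $c_{ij}=\min(c^+_{ij},c^-_{ij})$.

We split each variable at its median. Let $Y_i=X_i-F_i^{-1}(1/2)$ and $a_i=\mathrm E|Y_i|>0$. For each of the $2d$ *halves* $\alpha=(i,\pm)$, define
$$Z_\alpha=(\pm Y_i)^+,\qquad a_\alpha=\mathrm EZ_\alpha,\qquad p_\alpha=\Pr(Z_\alpha>0)\le\tfrac12,$$
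$$q_\alpha(t)=\min\{z\ge0:\Pr(Z_\alpha>z)\le t\}.$$
For any vector $w$, write $w_\alpha=(\pm w_i)^+$ in the same way.

Let $J(\alpha,\beta)=\int_0^1q_\alpha q_\beta$, the largest possible value of $\mathrm EZ_\alpha Z_\beta$. Let $J^+_{ij}$ be the sum of $J(\alpha,\beta)$ over the two pairs of halves of $i$ and $j$ with equal signs. Let $J^-_{ij}$ be the sum over the two pairs with opposite signs. The extreme couplings give
$$c^\pm_{ij}=J^\pm_{ij}\mp\mathrm EY_i\,\mathrm EY_j.\tag{2}$$

**Proposition 1.** *We have $c_{ij}\ge a_ia_j$. Every joint law satisfies*
$$\mathrm E|Y_iY_j|\le|\mathrm{Cov}(X_i,X_j)|+5c_{ij}.$$

*Proof.* The functions $q_\alpha$ are nonincreasing and vanish on $[1/2,1]$. Chebyshev's integral inequality gives $J(\alpha,\beta)\ge2a_\alpha a_\beta$. Substituting this and $\mathrm EY_i=a_{(i,+)}-a_{(i,-)}$ into (2) proves the first claim.

The positive and negative parts of $Y_iY_j$ have means at most $J^+_{ij}$ and $J^-_{ij}$. By (2) and the first claim, $J^\pm_{ij}\le2c^\pm_{ij}$. Hence
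$$\mathrm E|Y_iY_j|\le|\mathrm EY_iY_j|+2\min(J^+_{ij},J^-_{ij})\le|\mathrm{Cov}(X_i,X_j)|+a_ia_j+4c_{ij}.\qquad\square$$

In particular, $0$ is interior to $K$, so the interior of $K$ is $\bigcup_{0<\epsilon<1}(1-\epsilon)K$. The points of $(1-\epsilon)K$ correspond to the correlation matrices $(1-\epsilon)R+\epsilon I$ with $R$ feasible.

**Proposition 2.** *Let $0<\epsilon<1$, $\Sigma^\circ\in(1-\epsilon/2)K$, and $\delta=\epsilon/(6D)$. If $|\Delta_{ij}|\le\delta(|\Sigma^\circ_{ij}|+c_{ij})$ for all $i<j$, then $\Sigma^\circ+\Delta\in K$.*

*Proof.* For some $x\in[-1,1]$ and a suitable sign,
$$\delta\Sigma^\circ_{ij}+\Delta_{ij}=\delta\big[(1\pm x)\Sigma^\circ_{ij}+xc_{ij}\big]\in3\delta I_{ij}.$$
Summing over the $D$ axes gives $\delta\Sigma^\circ+\Delta\in3\delta DK=(\epsilon/2)K$. Now add $(1-\delta)\Sigma^\circ\in(1-\epsilon/2)K$. □

A law is *discrete log-concave* if its support is an interval of integers and its mass function satisfies $f(n)^2\ge f(n-1)f(n+1)$.

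**Proposition 3.** *Let $\alpha$ be a half of a discrete log-concave marginal, with $p_\alpha>0$. Then*
$$q_\alpha(t^k)\le4k\,q_\alpha(t)\qquad(0<t\le p_\alpha/2,\ k=1,2,\dots),$$
*and $\|Z_\alpha\|_4\le18a_\alpha/p_\alpha$.*

*Proof.* Drop the subscript. Let $f$ be the mass function of $\pm Y_i$, and let $S(n)=\Pr(\pm Y_i\ge n)$. The ratio $S(n)/f(n)=\sum_{h\ge0}f(n+h)/f(n)$ is nonincreasing on the support, and hence so is $S(n+1)/S(n)$. Since $S(0)\ge1/2$, it follows that $S(2kn)\le(2S(n))^{2k}$ for $n\ge1$.

Take $n=q(t)+1\le2q(t)$. Then $S(n)\le t\le1/4$, so $S(2kn)\le(4t^2)^k\le t^k$. This proves the first bound.

With $\sigma=q(p/2)\le2a/p$, the first bound gives
$$\mathrm EZ^4\le\sigma^4\Big(1+256\sum_{k\ge1}4^{-k}(k+1)^4\Big)\le(9\sigma)^4.\qquad\square$$

The next result shows why the form (1) must be abandoned.

**Proposition 4.** *Take three Poisson marginals of mean $\lambda\le\ln(3/2)$. The common correlation $-\lambda$ is feasible. Every mixture of vectors (1), each having these marginals, has correlations satisfying $\rho_{12}+\rho_{13}+\rho_{23}\ge-2\lambda$.*

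*Proof.* The events $\{X_i>0\}$ have probability at most $1/3$ and can be made disjoint. Every covariance is then $-\lambda^2$.

In (1), shock $s$ contributes a nonnegative amount to $\mathrm{Cov}(X_i,X_j)$ if $U_{si}=U_{sj}$. Otherwise it contributes at least $-\lambda_{si}\lambda_{sj}$. Let $B_1,B_2,B_3$ be independent Bernoulli variables with $\mathrm EB_i=\sum_{s:U_{si}=U_s}\lambda_{si}/\lambda$. Then $\mathrm{Cov}(X_i,X_j)\ge-\lambda^2\Pr(B_i\ne B_j)$. At most two pairs among three bits can differ, which gives the bound. Mixing preserves it. □

## 3. RAD—Algorithm Description

For an integrable variable $\xi$ and $t\in[0,1]$, let $\Psi_\xi(t)=\int_{1-t}^1F_\xi^{-1}(u)\,du$. Thus $\Psi_{Z_\alpha}(t)=\int_0^tq_\alpha$. We use the standard conjugate formulas
$$\Psi_\xi(t)=\inf_z\{tz+\mathrm E(\xi-z)^+\},\qquad \mathrm E(\xi-z)^+=\max_t\{\Psi_\xi(t)-tz\}.\tag{3}$$
The maximum occurs at $t=\Pr(\xi>z)$. These formulas show that $\Psi$ is monotone, subadditive, and positively homogeneous in $\xi$. They also show that $\Psi_\xi\le\Psi_\zeta$ if and only if $\mathrm E(\xi-z)^+\le\mathrm E(\zeta-z)^+$ for all $z$. For nonnegative variables, it suffices to check $z\ge0$.

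Given a target $\Sigma\in\mathbb R^D$, RAD first finds a finitely valued random vector $V$ such that
$$\mathrm EV_i=0,\qquad \Psi_{V_i}\le\Psi_{X_i-\mu_i},\qquad \mathrm EV_iV_j=\Sigma_{ij}\quad(i<j).\tag{4}$$
The first two conditions say that $V_i$ is below $X_i-\mu_i$ in convex order. RAD then spreads each coordinate out to the required marginal, without changing the covariances.

### 3.1. RAD—Algorithm Listing

**Algorithm 1 (RAD)**

**Require:** $F_1,\dots,F_d$, $\Sigma$, $\epsilon\in(0,1)$

1. Find the law of $V$ by Algorithm 2, or report failure. {preprocessing}
2. For each $i$, build the intervals and the matrix of Proposition 5. {preprocessing}
3. Draw $V$.
4. Independently for each $i$, draw an interval using the matrix row indexed by $V_i$. Draw $U_i$ uniformly from that interval.
5. **Return** $(F_1^{-1}(U_1),\dots,F_d^{-1}(U_d))$.

With alias tables (Devroye 1986), Steps 3–5 take $O(d)$ operations.

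### 3.2. Rationale

Step 2 is a finite case of the martingale coupling theorem of Strassen (1965). We carry it out by the classical transfers of Hardy et al. (1952).

**Proposition 5.** *Let $V$ satisfy (4), and let $V_i$ take the values $v_1>\dots>v_n$ with positive probabilities $f_1,\dots,f_n$. In $O(n^2)$ operations one can construct $n$ intervals and an $n\times n$ stochastic matrix for coordinate $i$. With these tables, the output of Algorithm 1 has marginals $F_i$ and covariances $\Sigma$.*

*Proof.* Cut $(0,1)$, from right to left, into intervals of lengths $f_1,\dots,f_n$. Let $x_l$ be the average of $F_i^{-1}-\mu_i$ over the $l$th interval. We seek a stochastic matrix $P$ with $fP=f$ and $Px=v$.

Start with $P=I$, and write $y=Px$. By (4), the partial sums of $f_l(y_l-v_l)$ are nonnegative and their total is zero. If $y\ne v$, take the least $k$ with $y_k<v_k$, and some $j<k$ with $y_j>v_j$. Put
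$$\omega=\frac{\min\{f_j(y_j-v_j),\,f_k(v_k-y_k)\}}{y_j-y_k}\le\min(f_j,f_k).$$
Simultaneously replace rows $P_j$ and $P_k$ by
$$P_j+\frac{\omega}{f_j}(P_k-P_j)\qquad\text{and}\qquad P_k+\frac{\omega}{f_k}(P_j-P_k).$$
This preserves stochasticity and $fP=f$. The terms $f_l(y_l-v_l)$ with $l<k$ stay nonnegative, and the partial sums from $k$ onward are unchanged. At least one more coordinate of $y$ now agrees with $v$, so $n$ steps suffice.

Since $fP=f$, each $U_i$ is uniform. Since $Px=v$, we have $\mathrm E[X_i-\mu_i\mid V]=V_i$. Conditional independence gives $\mathrm{Cov}(X_i,X_j)=\mathrm EV_iV_j$. □

Fix the parameters
$$\gamma=\frac1{\lceil700/\epsilon\rceil},\qquad\delta=\frac{\epsilon}{6D},\qquad\eta=\frac{\delta}{400D}\le\gamma.$$
We distinguish two cases.

*Case L.* All marginals are discrete log-concave.

*Case G.* The marginals are general, and we are given an integer $\Lambda\ge1$ with
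$$\int_0^{2^{-\Lambda}}q_\alpha(t)^2\,dt\le\frac{\eta^2a_i^2}{8}\qquad\text{for every }\alpha=(i,\pm).\tag{5}$$
Such a $\Lambda$ exists because the variances are finite. If fourth moments exist, the Cauchy–Schwarz inequality permits $\Lambda=O(\log\max_i\{\|Y_i\|_4/(\eta a_i)\})$.

**Proposition 6 (Main Result).** *There is an absolute constant $C$ such that the following hold in Cases L and G, for all $d\ge2$, $0<\epsilon<1$, and $\Sigma\in\mathbb R^D$.*

(i) *If preprocessing succeeds, RAD returns vectors with marginals exactly $F_1,\dots,F_d$ and covariances exactly $\Sigma$, in $O(d)$ operations each.*

(ii) *Preprocessing succeeds whenever $\Sigma\in(1-\epsilon)K$.*

(iii) *Preprocessing is deterministic. It takes at most $(C/\epsilon)^{d+9}$ operations in Case L, and at most $\Lambda^4(C/\epsilon)^{d+8}$ in Case G. Its memory is polynomial in $d$, $1/\epsilon$, and, in Case G, $\Lambda$.*

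One run therefore covers at least the fraction $(1-\epsilon)^D$ of the volume of $K$. Trying $\epsilon=1/2,1/4,\dots$ reaches every interior target.

Infeasibility is also detected. Failure on the input $(1-\epsilon)\Sigma$ proves that $\Sigma\notin K$. Conversely, if $\Sigma\notin K$, such a failure occurs for all small $\epsilon$, by (i) and the closedness of $K$.

## 4. RAD Preprocessing Step (Solving for $V$)

### 4.1. An Envelope for Feasible Vectors

Consider any joint law with the given marginals. By Sklar's theorem we may write $X_i=F_i^{-1}(U_i)$, with uniform but dependent $U_i$. Put $T_{(i,-)}=U_i$ and $T_{(i,+)}=1-U_i$. Then $Z_\alpha=q_\alpha(T_\alpha)$ almost surely. We summarize how extreme an outcome is by
$$T=\Big(\frac1{2d}\sum_\alpha T_\alpha^{-1/2}\Big)^{-2}.$$

For $k\ge1$, define levels $s_k=2^{-k}$ in Case G and $s_k=2^{-2^k}$ in Case L. In both cases $s_{k+1}\le s_k/2$. For $0<t\le1$, let $\kappa(t)=\min\{k\ge1:s_k\le t\}$. Then
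$$s_{\kappa(t)}\ge t/2\quad\text{(Case G)},\qquad s_{\kappa(t)}\ge(t/2)^2\quad\text{(Case L)}.\tag{6}$$
Finally, set
$$k^*=\kappa(T),\qquad k_\alpha=\kappa(\min(T,T_\alpha))\ge k^*,\qquad H_\alpha=q_\alpha(s_{k_\alpha})\mathbf 1\{Z_\alpha>0\}.$$
Part (i) below is a case of the averaging bounds for $p$-values of Vovk and Wang (2020).

**Proposition 7.** *For every joint law,*

(i) $\Pr(T\le t)\le4t$ *for $t>0$;*

(ii) $\sum_\alpha(k_\alpha-k^*)\le4d$;

(iii) $Z_\alpha\le H_\alpha$ *and* $\Psi_{H_\alpha}\le80\Psi_{Z_\alpha}$.

*Proof.* (i) Let $u=\Pr(T\le t)$. Each $T_\alpha$ is uniform, so
$$t^{-1/2}u\le\frac1{2d}\sum_\alpha\mathrm E[T_\alpha^{-1/2};T\le t]\le\int_0^uv^{-1/2}\,dv=2\sqrt u.$$

(ii) The numbers $y_\alpha=(T/T_\alpha)^{1/2}$ sum to $2d$. If $k_\alpha>k^*$, then
$$T_\alpha<s_{k_\alpha-1}\le2^{-(k_\alpha-k^*-1)}T.$$
Hence $k_\alpha-k^*<1+2\log_2y_\alpha\le2y_\alpha$. Sum over $\alpha$.

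(iii) The first inequality follows from $s_{k_\alpha}\le T_\alpha$. For the second, we claim that
$$\Pr\{H_\alpha>8q_\alpha(v/10)\}\le v\qquad(0<v\le1).$$
This is clear if $v\ge p_\alpha$. Suppose $v<p_\alpha$. By (i), $\min(T,T_\alpha)>v/5$ outside an event of probability at most $v$. Outside that event, (6) gives $H_\alpha\le q_\alpha(v/10)$ in Case G. In Case L, (6) and Proposition 3 give $H_\alpha\le q_\alpha((v/10)^2)\le8q_\alpha(v/10)$. This proves the claim. Therefore
$$\Psi_{H_\alpha}(t)\le8\int_0^tq_\alpha(v/10)\,dv\le80\Psi_{Z_\alpha}(t).\qquad\square$$

### 4.2. Bounds on Truncation Error

We retain only a finite set $\mathcal N$ of values of $k^*$. In Case G, take $\mathcal N=\{1,\dots,\Lambda\}$. In Case L, put $\nu=4\lceil\log_2(1/\eta)\rceil+48$ and $\ell_\alpha=\log_2(1/p_\alpha)$, and take
$$\mathcal N=\{k\ge1:\ \ell_\alpha/(2d)\le2^k\le\nu\ell_\alpha\text{ for some }\alpha\text{ with }p_\alpha>0\}.$$
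In Case L, $|\mathcal N|\le2d(1+\log_2(2d\nu))$, regardless of the marginals.

**Proposition 8.** *Let $B=\{k^*\notin\mathcal N\}$. For $i\ne j$,*
$$\mathrm E[|Y_i|;B]\le\eta a_i,\qquad\mathrm E[|Y_iY_j|;B]\le\eta a_ia_j.$$

*Proof.* In Case G, $\Pr(B)\le4\cdot2^{-\Lambda}$. Since $q_\alpha$ is nonincreasing, $\mathrm E[Z_\alpha^2;B]\le4\int_0^{2^{-\Lambda}}q_\alpha^2$. By (5), $\mathrm E[Y_i^2;B]\le\eta^2a_i^2$. Both claims follow from the Cauchy–Schwarz inequality.

In Case L, suppose $Z_\alpha>0$. Then $s_{k^*}\le T\le4d^2T_\alpha<4d^2p_\alpha$, so
$$\ell_\alpha\le2^{k^*}+2\log_2(2d)\le2d\,2^{k^*}.$$
If $B$ also occurs, we must have $2^{k^*}>\nu\ell_\alpha$. By (6), this implies $T<2p_\alpha^{\nu/2}$. Proposition 7(i) now gives
$$\Pr(B,\ Z_\alpha>0)\le8p_\alpha^{\nu/2}.$$

Halves with $p_\alpha=0$ contribute nothing. For the others, put $p=\min(p_\alpha,p_\beta)\le1/2$. Hölder's inequality and Proposition 3 give
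$$\mathrm E[Z_\alpha Z_\beta;B]\le18^2\sqrt8\;p^{\nu/4-2}a_\alpha a_\beta\le\eta a_\alpha a_\beta,$$
$$\mathrm E[Z_\alpha;B]\le18\sqrt8\;p_\alpha^{\nu/4-1}a_\alpha\le\eta a_\alpha.$$
Sum over the halves of $i$ and $j$. □

### 4.3. Rounding and the Linear System

Let $\mathcal S$ consist of all vectors with coordinates
$$w_i=\pm\gamma n_i\,q_{(i,\pm)}(s_{k+o_i}).$$
Here $k\in\mathcal N$, each coordinate has its own sign, $n_i\in\{0,\dots,1/\gamma\}$, and the $o_i$ are nonnegative integers with $\sum_io_i\le4d$. The set $\mathcal S$ does not depend on the joint law. It can be enumerated, without being stored, as a list of length at most
$$|\mathcal N|\binom{5d}{d}(2/\gamma+1)^d\le|\mathcal N|(41/\gamma)^d.\tag{7}$$

**Proposition 9.** *Put $\theta=1+80\gamma$. For every $\Sigma'\in K$, there is a random vector $W$ with values in $\mathcal S$ such that $\Psi_{W_\alpha}\le\theta\Psi_{Z_\alpha}$ for all $\alpha$, and*
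$$|\mathrm EW_i-\mathrm EY_i|\le\eta a_i,\qquad\mathrm E|W_i|\le a_i,$$
$$|\mathrm EW_iW_j-\Sigma'_{ij}-\mathrm EY_i\mathrm EY_j|\le\eta a_ia_j,\qquad\mathrm E|W_iW_j|\le|\Sigma'_{ij}|+5c_{ij}\quad(i<j).$$

*Proof.* Take a joint law with covariances $\Sigma'$. On $B$, set $W=0$. Off $B$, leave the zero coordinates of $Y$ unchanged. If $|Y_i|=Z_\alpha>0$, round it to one of the two adjacent multiples of $\gamma H_\alpha$ and keep its sign. Choose the roundings to be unbiased and independent, given $U_1,\dots,U_d$.

Proposition 7(ii) and the inequality $Z_\alpha\le H_\alpha$ show that $W\in\mathcal S$. Since $W_\alpha\le Z_\alpha+\gamma H_\alpha$, Proposition 7(iii) gives the bound on $\Psi_{W_\alpha}$.

The expectations of $W_i$, $|W_i|$, $W_iW_j$, and $|W_iW_j|$ equal the corresponding expectations for $Y\mathbf 1_{B^c}$. Propositions 1 and 8 give the remaining bounds. □

The system below uses computable numbers $b_{ij}$ with
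$$c_{ij}/6\le b_{ij}\le c_{ij}.\tag{8}$$
In Case L, Proposition 11 with $l=6$ supplies each in $O(1)$ operations. Its proof uses only §2.

In Case G, replace each $J(\alpha,\beta)$ by $\sum_{k=1}^\Lambda2^{-k-1}q_\alpha(2^{-k})q_\beta(2^{-k})$, and call the resulting sums $\tilde J^\pm_{ij}$. Monotonicity and (5) give
$$\tilde J^\pm_{ij}\le J^\pm_{ij}\le2\tilde J^\pm_{ij}+a_ia_j.$$
By (2) and Proposition 1, $b_{ij}=(\min(\tilde J^+_{ij},\tilde J^-_{ij})+a_ia_j)/3$ satisfies (8).

Put
$$\Sigma^\circ=(1-\epsilon/4)^{-2}\Sigma,\qquad\tau_{ij}=|\Sigma^\circ_{ij}|+b_{ij}.$$
Number the pairs $e=1,\dots,D$, and let $\mathbf u_e$ be the unit vectors of $\mathbb R^D$. We use the $D+1$ auxiliary targets
$$\Sigma^{(0)}=\Sigma^\circ-\delta\tau,\qquad\Sigma^{(e)}=\Sigma^\circ+\delta\tau_e\mathbf u_e.\tag{9}$$
Each such target $\Sigma'$ satisfies $|\Sigma'_{ij}|\le2\tau_{ij}$. Also, $a_ia_j\le c_{ij}\le6\tau_{ij}$.

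Let $\mathcal V_\alpha$ be the set of positive values of $w_\alpha$ on $\mathcal S$, and let
$$G_\alpha=\{n\gamma v:\ v\in\mathcal V_\alpha,\ n=0,\dots,1/\gamma\}.$$
For each target $\Sigma'$, consider the following system in nonnegative unknowns $\pi_w$, $w\in\mathcal S$:
$$\sum_w\pi_w\le1,\tag{10a}$$
$$\sum_w\pi_w(w_\alpha-z)^+\le\mathrm E(\theta Z_\alpha-z)^+\qquad(z\in G_\alpha),\tag{10b}$$
$$\Big|\sum_w\pi_ww_i-\mathrm EY_i\Big|\le\eta a_i,\tag{10c}$$
$$\Big|\sum_w\pi_ww_iw_j-\Sigma'_{ij}-\mathrm EY_i\mathrm EY_j\Big|\le\eta a_ia_j.\tag{10d}$$

Write it as $A\pi\le r$, with two rows for each absolute value. Since $|\mathcal V_\alpha|\le(4d+1)|\mathcal N|/\gamma$, the number of rows is $M=O(d^2|\mathcal N|\epsilon^{-2})$.

Give each row a weight. For (10a) and (10b), the weight is the right-hand side. For (10c) it is $a_i$, and for (10d) it is $32\tau_{ij}$. Let $g$ be the vector of weights. If $\Sigma'\in K$, Proposition 9 and (3) provide $\pi^*\ge0$ with
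$$A\pi^*\le r,\qquad|A|\pi^*\le g,\tag{11}$$
where $|A|$ is taken entrywise. We find an approximate solution by the approachability iteration of Blackwell (1956).

**Proposition 10.** *If (11) has a nonnegative solution, then $n=\lceil4M^2/\eta^2\rceil$ passes through the columns of $A$ produce a vector $\pi\ge0$, with at most $n$ nonzero entries, such that*
$$A\pi\le r+\eta g.\tag{12}$$

*Proof.* Delete the rows of weight zero and all columns with a nonzero entry in such a row. The vector $\pi^*$ vanishes on those columns. Divide each remaining row by its weight, and replace $r$ by $\min(r,1)$. Then (11) still holds, and $r\in[-1,1]^M$.

Each column $A_w$ is nonzero by (10a). Let $\mathcal A$ consist of $0$ and the vectors $MA_w/\|A_w\|_1$. Since $\sum_w\pi^*_w\|A_w\|_1\le M$, the point $A\pi^*$ lies in the convex hull of $\mathcal A$.

Start with $h_0=0$. Choose $v_k\in\mathcal A$ minimizing $\langle h_{k-1}^+,v\rangle$, and set $h_k=h_{k-1}+v_k-r$. Then $\langle h_{k-1}^+,v_k-r\rangle\le0$, so
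$$\|h_k^+\|_2^2\le\|h_{k-1}^++v_k-r\|_2^2\le\|h_{k-1}^+\|_2^2+4M^2.$$
The average of $v_1,\dots,v_n$ thus exceeds $r$ by at most $2M/\sqrt n\le\eta$ in every coordinate. This average has the required form $A\pi$. □

### 4.4. Exact Matching

A final mixture removes the errors left by truncation and by (12).

**Algorithm 2 (RAD preprocessing step)**

1. Compute $\mathcal N$, the numbers $b_{ij}$, and the targets (9).
2. For each $e=0,\dots,D$, run the iteration of Proposition 10. If its output $\pi$ violates (12), report failure.
3. Otherwise, give $W^{(e)}$ the masses $\pi_w/(1+\eta)$, and place the remaining mass at $0$.
4. Solve for probabilities $\omega_e$ with $\sum_e\omega_e\mathrm{Cov}(W^{(e)}_i,W^{(e)}_j)=\Sigma^\circ_{ij}$ for all $i<j$.
5. **Return** the mixture, with weights $\omega_e$, of the laws of $(1-\epsilon/4)(W^{(e)}-\mathrm EW^{(e)})$.

*Proof of Proposition 6.*

*Coverage.* If $\Sigma\in(1-\epsilon)K$, then $\Sigma^\circ\in(1-\epsilon/2)K$, because $(1-\epsilon/4)^2(1-\epsilon/2)\ge1-\epsilon$. By Proposition 2, all the targets (9) lie in $K$. Propositions 9 and 10 show that Step 2 does not fail.

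From now on we assume only that Step 2 does not fail. We show that Step 4 has a solution and that the returned law satisfies (4). With Proposition 5, this proves (i) and (ii).

*Moments.* Fix $W=W^{(e)}$ and its target $\Sigma'$. By (12) and the division by $1+\eta$, the law of $W$ satisfies (10b) exactly. Using $|\mathrm EY_i|\le a_i$ and $|\Sigma'_{ij}+\mathrm EY_i\mathrm EY_j|\le8\tau_{ij}$, we also obtain
$$|\mathrm EW_i-\mathrm EY_i|\le3\eta a_i,\qquad|\mathrm EW_iW_j-\Sigma'_{ij}-\mathrm EY_i\mathrm EY_j|\le(6+32+8)\eta\tau_{ij}.$$
The products $\mathrm EW_i\mathrm EW_j$ and $\mathrm EY_i\mathrm EY_j$ differ by at most $7\eta a_ia_j\le42\eta\tau_{ij}$. Hence
$$|\mathrm{Cov}(W_i,W_j)-\Sigma'_{ij}|\le88\eta\tau_{ij}\le\frac{\delta\tau_{ij}}{4D}.\tag{13}$$

*Mixing weights.* Subtract $\Sigma^\circ$ from the covariance vector of $W^{(e)}$, and divide coordinatewise by $\delta\tau$. By (13), the results for $e\ge1$ are the columns of a matrix $I+\Gamma$ with $\|\Gamma\|_{\infty\to\infty}\le1/4$. The result for $e=0$ is $-(\mathbf 1+\zeta)$ with $\|\zeta\|_\infty\le1/4$.

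The solution of $(I+\Gamma)x=\mathbf 1+\zeta$ satisfies
$$\|x-\mathbf 1\|_\infty\le\tfrac43\|\zeta-\Gamma\mathbf 1\|_\infty\le\tfrac23.$$
It is therefore positive, and weights proportional to $(1,x)$ solve Step 4. All components of the returned mixture are centered. Its covariance vector is thus $(1-\epsilon/4)^2\Sigma^\circ=\Sigma$.

*Convex order.* We first show that
$$\mathrm E((1-\gamma)W_\alpha-z)^+\le\mathrm E(\theta Z_\alpha-z)^+\qquad\text{for all }z\ge0.\tag{14}$$
The left side is zero if no element of $\mathcal V_\alpha$ exceeds $z$. Otherwise, let $v$ be the least such element, and choose $z'\in G_\alpha\cap[z,z+\gamma v]$. Either $W_\alpha\le z$ or $W_\alpha\ge v$, so $((1-\gamma)W_\alpha-z)^+\le(W_\alpha-z')^+$. Applying (10b) at $z'\ge z$ proves (14).

By (3), $\Psi_{W_\alpha}\le\theta(1-\gamma)^{-1}\Psi_{Z_\alpha}\le(1+82\gamma)\Psi_{Z_\alpha}$.

Now take $\alpha=(i,+)$ and $t\le1/2$. Then
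$$\psi(t):=\Psi_{X_i-\mu_i}(t)=\Psi_{Z_\alpha}(t)-ta_{(i,+)}+ta_{(i,-)}.$$
Concavity and $\Psi_{Z_\alpha}(1/2)=a_\alpha$ give $\Psi_{Z_\alpha}(t)\ge2ta_\alpha$. It follows that $\Psi_{Z_\alpha}(t)\le2\psi(t)$ and $ta_i\le\psi(t)$. Since $W_i\le W_\alpha$,
$$\begin{aligned}\Psi_{W_i-\mathrm EW_i}(t)&\le(1+82\gamma)\Psi_{Z_\alpha}(t)-t\,\mathrm EY_i+3\eta ta_i\\&\le(1+164\gamma+3\eta)\psi(t)\le(1+\epsilon/4)\psi(t).\end{aligned}$$

The same argument applies with all signs reversed. For centered $\xi$ we have $\Psi_\xi(t)=\Psi_{-\xi}(1-t)$, so the bound holds for all $t\in[0,1]$. After multiplication by $1-\epsilon/4$, each component in Step 5 satisfies the middle condition of (4). By (3), so does their mixture.

*Cost.* Step 2 makes $O(DM^2\eta^{-2})$ passes through the list (7), at cost $O(M)$ per entry. This takes
$$O\big(d^{16}|\mathcal N|^4\epsilon^{-8}(41/\gamma)^d\big)\le|\mathcal N|^4(C/\epsilon)^{d+8}$$
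operations. The vector $V$ has $O(DM^2\eta^{-2})$ possible values, and each $V_i$ has $O(d^3|\mathcal N|/\epsilon)$. The remaining work therefore fits within the same bound, and the memory is polynomial.

In Case G, $|\mathcal N|=\Lambda$. In Case L, $|\mathcal N|=O(d\log(d/\epsilon))$, so $|\mathcal N|^4\le C^d/\epsilon$. Enlarging $C$ proves (iii). □

## 5. Two Dimensions Without Preprocessing

For $d=2$, it is classical that mixing an extreme coupling with independence attains every feasible correlation. The mixing probability involves $c^\pm=c^\pm_{12}$. Following the idea of Devroye's (1986) series method, we compute this number only as accurately as the current random draw requires. The following estimate keeps the expected cost bounded.

**Proposition 11.** *Consider two discrete log-concave marginals. Let $l\ge6$ be an integer and $\xi_l=2^{9-2l}$. In $O(l2^l)$ operations, with an absolute implied constant, one can compute numbers $L_l^\pm$ such that*
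$$(1-\xi_l)c^\pm\le L_l^\pm\le c^\pm.$$

*Proof.* Consider one integral $J=\int_0^pq_\alpha q_\beta$, where $p=\min(p_\alpha,p_\beta)$. It is zero if $p=0$. Otherwise, put
$$\sigma=q_\alpha(p/2),\qquad\sigma'=q_\beta(p/2),\qquad n=2^l,\qquad h=3l.$$
Then $J\ge p\sigma\sigma'/2$. Proposition 3 gives $q_\alpha(p2^{-k})\le q_\alpha((p/2)^k)\le4k\sigma$, and similarly for $q_\beta$. Hence
$$\int_0^{p2^{-h}}q_\alpha q_\beta\le16p\sigma\sigma'\sum_{k>h}k^22^{-k}=16p\sigma\sigma'(h^2+4h+6)2^{-h}\le\frac{101\,p\sigma\sigma'}{n^2}.$$

Cut $(p2^{-h},p)$ at those points $\Pr(Z_\alpha>u\sigma/n)$ and $\Pr(Z_\beta>u\sigma'/n)$, $u=0,\dots,4hn$, that lie in it. This requires merging two sorted lists of length $O(l2^l)$. On each resulting open interval $I$, the functions $q_\alpha$ and $q_\beta$ vary by at most $\sigma/n$ and $\sigma'/n$. Both are nonincreasing, so
$$0\le\int_Iq_\alpha q_\beta-\frac1{|I|}\int_Iq_\alpha\int_Iq_\beta\le\frac{|I|\sigma\sigma'}{n^2}.$$

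The integrals $\int_Iq_\alpha$ and $\int_Iq_\beta$ are differences of partial means. Summing the products over $I$ gives a lower estimate of $J$ with error at most $102p\sigma\sigma'/n^2\le204J/n^2$.

Substitute these estimates into (2). Since $J^\pm_{12}\le2c^\pm$, the total error is at most $408c^\pm/n^2\le\xi_lc^\pm$. □

**Algorithm 3 (bivariate generation)**

**Require:** a target covariance $\Sigma\in[-c^-,c^+]$

1. Use the sign $+$ if $\Sigma\ge0$ and the sign $-$ otherwise. Write $c$ and $L_l$ for the corresponding quantities.
2. Draw independent uniforms $U_0,U_1,U_2$.
3. For $l=6,7,\dots$, compute $L_l$ and make two tests.
   - If $U_0L_l>|\Sigma|$, **return** $(F_1^{-1}(U_1),F_2^{-1}(U_2))$.
   - If $U_0L_l\le(1-\xi_l)|\Sigma|$, **return** $(F_1^{-1}(U_1),F_2^{-1}(U_1))$ for the sign $+$, or $(F_1^{-1}(U_1),F_2^{-1}(1-U_1))$ for the sign $-$.

**Proposition 12.** *For any two nondegenerate discrete log-concave marginals and any feasible covariance $\Sigma$, the output of Algorithm 3 has exactly these marginals and this covariance. The expected number of operations is bounded by an absolute constant.*

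*Proof.* Round $l$ is inconclusive only if $(1-\xi_l)|\Sigma|<U_0L_l\le|\Sigma|$. This event has probability at most $\xi_l|\Sigma|/L_l\le2\xi_l$. The expected cost is therefore
$$O\Big(1+\sum_{l\ge7}l2^l\xi_{l-1}\Big)=O(1),$$
and the algorithm stops almost surely.

The first test implies $U_0c>|\Sigma|$, and the second implies $U_0c\le|\Sigma|$. The extreme coupling is thus chosen with probability exactly $|\Sigma|/c$, independently of $U_1$ and $U_2$. Both couplings have the required marginals, and their mixture has covariance $\Sigma$. □

## 6. Summary and Concluding Remarks

RAD extends the bivariate coverage result of Shin and Pasupathy (2010) to the interior of the feasible region in every dimension. For Poisson and other discrete log-concave marginals, its preprocessing cost at fixed $\epsilon$ is single-exponential in $d$ and uniform in the marginals. For the same marginals in two dimensions, Algorithm 3 covers the closed feasible range exactly at bounded expected cost.

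Two limitations remain.

(i) For $d\ge3$, we do not prove that boundary targets are attained exactly. For such a target $\Sigma$, RAD attains $(1-\epsilon)\Sigma$ for any chosen $\epsilon\in(0,1)$.

(ii) The constants are large and the algorithms have not been implemented, so we claim no practical speed advantage over TREx. We also prove no lower bound in $d$. Exact feasibility is already NP-complete for Bernoulli marginals (Pitowsky 1991), but the best possible exponent of $1/\epsilon$ is left open here.
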